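\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofidea}{\par\medskip\noindent\textbf{Proof idea.}\ }{\par\medskip}

\DeclareMathOperator{\KL}{KL}
\newcommand{\p}{\mathrm{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\qry}{\mathrm{query}}
\allowdisplaybreaks

\title{In Online Imitation Learning,\\ the Optimal Risk Exponent Is the Query Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
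\maketitle

\begin{abstract}
An imitator should rarely cause what its demonstrator would rarely cause. We determine how far this can be ensured in an unknown environment that never resets, when the demonstrator can be consulted on a fraction $\theta$ of the timesteps. The answer is a power law. For every $\gamma<\theta$, we construct an imitator under which every event, over an infinite lifetime, has probability at most $Cp^\gamma$, where $p$ is its probability under the demonstrator. For $\gamma>\theta$, no imitator does this, even if the demonstrator is known to be one of two coins. Our result covers any countable model class and any demonstrator in it whose action probabilities are bounded below, with $\log C$ linear in the demonstrator's description length. The previous guarantee decayed only polylogarithmically in $p$, worsened with time, and was vacuous unless $\log(1/p)$ was exponential in the description length. We also find the optimal order of $\log C$, and we extend the law to arbitrary finite classes, to misspecified classes, and to optimizers that are regularized toward the imitator. The main idea is to count the imitator's own actions as evidence against the models that favor them.
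\end{abstract}

\section{Introduction}

Suppose a person would cause some disaster with probability $p$ over the course of a career. We replace that person with a learner, which may hand control back on a fraction $\theta$ of the timesteps. Nobody tells the learner what the disaster is, and the world is never reset. How small can it keep the probability of the disaster?

\citet{cohen2022} formalized this setting and showed that some guarantee is possible. Their bound on the imitator's risk over $t$ steps behaves at best like $t^2w^{-4}/\log^3(1/p)$, where $w$ is the prior weight on the true demonstrator, and it excludes a failure event of fixed probability. They asked whether better rates exist. They also identified two requirements as weaknesses: the designer must estimate $w$, and the demonstrator must belong to the model class.

We show that the optimal dependence on $p$ is a power law, and we find its exponent exactly. For every $\gamma<\theta$, there is an imitator that makes $\theta t+O(1)$ expected queries in its first $t$ steps and satisfies
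\begin{equation}\label{eq:law}
\p(B\text{ under the imitator})\;\le\;C\cdot\p(B\text{ under the demonstrator})^{\gamma}
\end{equation}
for all events $B$ concerning the infinite future (Theorem~\ref{thm:law}). No imitator with that query rate achieves any $\gamma>\theta$ (Theorem~\ref{thm:exponent}). If reliability is counted in nines, an imitator that asks for help a tenth of the time can asymptotically keep a tenth of the demonstrator's nines, and no more.

Theorem~\ref{thm:law} has no failure event and needs no estimate of $w$. It applies whenever the demonstrator gives each action probability at least $e^{-R}$, as a softmax policy with bounded logits does, and then $\log C=O(R\log(2/w))$. For $N$ models, we determine the optimal constant up to a power: it is $\binom{N+R}{N}^{\Theta(1)}$ (Theorem~\ref{thm:constant}). This grows only polynomially in $R$, which lets us treat finite classes with no lower bound on probabilities at all. Finally, the law degrades by an explicit likelihood ratio if the demonstrator lies outside the class, or if an optimizer chooses actions in the imitator's place (Theorem~\ref{thm:master}).

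Our imitator keeps a score for each model. An action by the demonstrator adds $1-\gamma$ times its log-likelihood to the score, and an action by the imitator \emph{subtracts} $\gamma$ times its log-likelihood. So a model gains influence when the imitator does things which that model finds surprising. The imitator acts by approximately a geometric mean of the influential models. It queries at random, and also whenever they disagree substantially.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim}--\ref{sec:toy} give the setting, the imitator and an example. Section~\ref{sec:results} states the results, and Sections~\ref{sec:roadmap}--\ref{sec:proofs} prove the main ones. Appendix~\ref{app:notation} lists notation, and Appendix~\ref{app:proofs} holds the remaining proofs.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{cohen2022}, whose setting we adopt. Their imitator gives each action the least probability that any leading posterior model gives it, and defers with the probability left over. They bound both the expected number of queries and the KL divergence to the demonstrator by a constant times $t^{2/3}$. The constant is at least $w^{-4/3}$, and their bound on unlikely events is informative only if $\log(1/p)\ge t^{2/3}w^{-4/3}$. They need no lower bound on action probabilities. Corollary~\ref{cor:finite} gives a power law under their assumptions, and Theorem~\ref{thm:constant} shows why a logarithmic dependence on $w$ needs more.

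\citet{cohen2024} study reinforcement learners that are KL-regularized toward an imitator. They show that staying close to a Bayesian imitator need not keep an agent close to the demonstrator. Their remedy is to use the imitator above, along with its dependence on $w$. Corollary~\ref{cor:kl} supplies the missing triangle inequality at a cost logarithmic in $1/w$. \citet{plaut2026} obtain sublinear regret against a mentor under irreversible dynamics. They assume that knowledge transfers between nearby states, whereas we place no structure on the environment.

For independent episodes, \citet{foster2024} bound the Hellinger distance between the trajectory distributions of a demonstrator and its behavioral clone. Such a bound leaves an additive error that does not shrink with $p$. \citet{liu2026} find minimax rates in reverse KL divergence. Their rates include a product of $\log|\Pi|$ and a bound on log-likelihood ratios, as our $\log C$ does. There, the bound concerns whole episodes and the teacher reveals its probabilities. Here, it concerns single actions and the demonstrator only acts. Sample amplification \citep{axelrod2020} asks for extra samples from an unknown i.i.d.\ source, with error measured in total variation. We know of no earlier result that identifies the optimal exponent in~\eqref{eq:law}.

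Several ingredients have precedents. Random queries come from label-efficient prediction \citep{cesa2005}, deferral under disagreement from KWIK learning \citep{li2008}, and tempered likelihoods from density estimation \citep{zhang2006}. \citet{vyas2023} use a geometric mean to stay close to two generative models at once. \citet{abad2024} adapt its weights to favor the model that finds the text generated so far less likely. That is the nearest relative of our negative update, though it involves no demonstrator or learning. Our potential interpolates between entropic and log-barrier regularization, in the spirit of \citet{bubeck2018}. The step from a moment bound to a power law is the usual H\"older argument for R\'enyi divergences \citep{mironov2017}. Our lower bounds use changes of measure as in \citet{lai1985}, and one of them draws on the link between reverse KL divergence and list decoding \citep{girardi2025}.

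\section{Preliminaries}\label{sec:prelim}

Let $\A$ and $\Ob$ be finite sets of actions and observations. Timestep $t\ge1$ consists of a bit $q_t$, an action $a_t$ and an observation $o_t$, and $h_{<t}$ denotes all earlier triples. If $q_t=1$, the step is a \emph{query}, and the demonstrator draws $a_t\sim\pi^d(\cdot\mid h_{<t})$. Otherwise it is an \emph{own step}, and the imitator draws $a_t$. An unknown environment $\mu$ then draws $o_t$ given $h_{<t}$ and $a_t$. Let $Q_t=q_1+\dots+q_t$.

The imitator is given a countable class $\Pi$ of policies, called models, and prior weights $w(\pi)>0$ that sum to one. Models and the environment may depend on the entire past, with one exception, which \citet{cohen2022} also make when bounding the probabilities of events.

\begin{assumption}[Fairness]
Neither $\mu$ nor any model depends on the query bits.
\end{assumption}

An \emph{event} is a measurable subset of $(\A\times\Ob)^\infty$. It is a \emph{$t$-step event} if the first $t$ pairs determine it, and every event counts as an $\infty$-step event. We write $\p^\pi_\mu$ for the law of the actions and observations when $\pi$ picks every action. Plain $\p$ and $\E$ refer to the process in which our imitator runs. Logarithms are natural.

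Each model also comes with a number $R_\pi>0$, its \emph{range}, which the designer chooses along with the prior.

\begin{definition}[Regular]
A model $\pi$ is regular if $\pi(a\mid h)\ge e^{-R_\pi}\pi'(a\mid h)$ for all $\pi'\in\Pi$, all actions $a$ and all histories $h$.
\end{definition}

\begin{example}[Networks and Programs]
A model that gives every action probability at least $e^{-R_\pi}$ is regular, whatever else $\Pi$ contains. A softmax network with logits in $[-\ell,\ell]$ qualifies with $R_\pi=2\ell+\log|\A|$. We may also let $\Pi$ contain every time-bounded program, mixed with the uniform policy in every positive rational proportion. The ranges need not be bounded across $\Pi$.
\end{example}

Regularity only constrains single actions. A regular demonstrator can still give events arbitrarily small probabilities, including zero.

We use Ville's inequality \citep{ville1939}: a nonnegative supermartingale with initial value $W_0>0$ ever reaches $xW_0$ with probability at most $1/x$.

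\section{Imitation}\label{sec:imitation}

Fix an exponent $\gamma$ and a query rate $\theta$ with $0<\gamma<\theta<1$, and set
\[
\lambda=\frac{\gamma}{1-\gamma},\qquad
\varepsilon=\min\Big\{\frac18,\ \frac{\theta-\gamma}{4\gamma}\Big\},\qquad
m_0=\log\frac1\varepsilon,\qquad
b=\frac{8+3m_0}{\varepsilon}.
\]
Note that $m_0>2$, and that $b<114$ whenever $\theta\ge3\gamma/2$. We enlarge the ranges if necessary so that $R_\pi\ge4m_0$. Doing so preserves regularity.

The imitator maintains a score $S(\pi)$ for each model, initially zero. To turn scores into weights, define for real $c$
\begin{equation}\label{eq:potential}
x_\pi=\frac{w(\pi)}2\exp\Big(\frac{S(\pi)-c}{bR_\pi}\Big),\qquad
F(S,c)=c-b\sum_{\pi\in\Pi}\log(1-x_\pi),\qquad
\Psi(S)=\min_cF(S,c),
\end{equation}
with $F=\infty$ if some $x_\pi\ge1$. The \emph{potential} $\Psi$ is a soft maximum of the scores, and it is nondecreasing in each of them. The weights are
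\begin{equation}\label{eq:weights}
v_\pi=\frac{x_\pi}{R_\pi(1-x_\pi)},
\end{equation}
evaluated at the minimizing $c$. The equation $\partial F/\partial c=0$ says exactly that they sum to one. Appendix~\ref{app:proofs} checks that the minimizer exists for infinite classes.

In the rest of the definition, we suppress the current history. For each action, let
\begin{equation}\label{eq:gap}
\begin{aligned}
\xi(a)&=\sum_\pi v_\pi\pi(a), &\qquad
\tilde\pi(a)&=\max\{\pi(a),\,e^{-R_\pi}\xi(a)\},\\
y_\pi(a)&=\log\frac{\tilde\pi(a)}{\xi(a)}, &
m(a)&=-\sum_\pi v_\pi y_\pi(a),
\end{aligned}
\end{equation}
taking $y_\pi(a)=0$ if $\xi(a)=0$. We say $a$ is \emph{clipped} for $\pi$ if $\tilde\pi(a)\ne\pi(a)$. This never happens to a regular model. Apart from clipping, the \emph{gap} $m(a)$ is the log-ratio of the arithmetic mean to the geometric mean of the models' probabilities. We will see that it is nonnegative. Now discount $\xi$ by a little less, and a little more, than the gap:
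\begin{equation}\label{eq:xipm}
\xi^+(a)=\xi(a)\,e^{-(1-\varepsilon)\min\{m(a),m_0\}},\qquad
\xi^-(a)=\xi(a)\,e^{-(1+\varepsilon)m(a)}\,\one[m(a)\le m_0].
\end{equation}
Let $Z^\pm=\sum_a\xi^\pm(a)$, and call the timestep \emph{contested} if $Z^-<1-\varepsilon(1-\gamma)$. At timestep $t$, the imitator does the following.
\begin{enumerate}
\item It queries with probability $\theta_t$, where $\theta_t=1$ if the timestep is contested, and $\theta_t=\theta$ otherwise.
\item If it does not query, it draws $a_t$ from $\pi^i:=\xi^-/Z^-$.
\item In either case, it updates every score by
\begin{equation}\label{eq:update}
S(\pi)\leftarrow S(\pi)+(q_t-\gamma)\,y_\pi(a_t).
\end{equation}
\end{enumerate}
The constant in our bounds is defined by
\begin{equation}\label{eq:C}
\log C_\pi=\Psi(0)+bR_\pi\log\frac2{w(\pi)}\;\le\;b(R_\pi+1)\log\frac{2}{w(\pi)}.
\end{equation}
The inequality follows by taking $c=0$ in~\eqref{eq:potential}, since $\prod_\pi(1-w(\pi)/2)\ge1/2$.

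\section{Toy Example}\label{sec:toy}

The following informal calculation explains the negative sign in~\eqref{eq:update}. No proof relies on it. Let the models be two coins, which play $1$ with probability $2/3$ and $1/3$, and let the first be the demonstrator. Suppose that throughout $\theta t$ demonstrations, zeros happen to stay slightly ahead of ones. This has probability about $e^{-\theta t\chi}$, where $\chi=\frac12\log\frac98\approx0.059$.

An imitator that follows the likelier model will now play the wrong coin for its whole life. For small $\theta$, about a third of all actions will be ones. The demonstrator would do that with probability about $e^{-t\kappa}$, where $\kappa=\frac13\log2\approx0.231$. So this imitator's exponent is at best $\theta\chi/\kappa\approx\theta/4$. It has turned a mildly misleading sample into a very abnormal life.

Now consider our imitator. Let $D_{\qry}$ and $D_{\mathrm{all}}$ count ones minus zeros, among the demonstrations and among all actions. The first coin's score exceeds the second's by $(D_{\qry}-\gamma D_{\mathrm{all}})\log2$. The imitator therefore leans toward whichever coin moves $D_{\mathrm{all}}$ toward $D_{\qry}/\gamma$. When the demonstrations are nearly balanced, so is the whole history. The demonstrator produces such a history with probability about $e^{-t\chi}$, and $e^{-\theta t\chi}$ is the $\theta$th power of that.

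\section{Results}\label{sec:results}

All of our upper bounds hold in every fair environment. We begin with the main one.

\begin{theorem}[Power Law]\label{thm:law}
Let $\pi^d\in\Pi$ be regular, and let $C=C_{\pi^d}$. For every event $B$ and every $t$,
\[
\p(B)\le C\,\p^{\pi^d}_\mu(B)^{\gamma},\qquad\qquad
\E\,Q_t\le\theta t+\frac{2\log C}{\varepsilon(1-\gamma)^2}.
\]
\end{theorem}

In particular, anything that almost surely never happens under the demonstrator almost surely never happens under the imitator. The bound is informative once $\log(1/p)$ exceeds $\gamma^{-1}\log C$. By~\eqref{eq:C}, this threshold is linear in the demonstrator's description length, and it does not grow with time.

Our lower bounds apply to a wider kind of agent. A \emph{general imitator} may randomize and may know the horizon. When it queries, it sees an action drawn by the demonstrator and may then play any action it likes. We write $\I^\pi$ for the law of its transcript when the demonstrator is $\pi$. A \emph{coin} is a policy that ignores the history and gives every action positive probability.

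\begin{theorem}[Optimal Exponent]\label{thm:exponent}
Let $\pi\ne\pi'$ be coins. Suppose that for each $t$, a general imitator satisfies $\I^\sigma(B)\le C_t\,\p^\sigma_\mu(B)^{\gamma_t}$ for both $\sigma\in\{\pi,\pi'\}$ and all $t$-step events $B$, where $\gamma_t>0$ and $\log(2C_t)=o(\gamma_tt)$. Then under either coin, it makes at least $(1-o(1))\gamma_tt$ queries in expectation.
\end{theorem}

So for \emph{every} countable class of regular models that contains two coins, the supremum of the exponents achievable at query rate $\theta$ is exactly $\theta$. The richness of the class affects only the constant, which we consider next. Let
\[
H(N,R)=R\log\Big(1+\frac NR\Big)+N\log\Big(1+\frac RN\Big).
\]
For positive integers, this lies between $\log\binom{N+R}{N}$ and $2\log\binom{N+R}{N}$.

\begin{theorem}[Optimal Constant]\label{thm:constant}\
\begin{enumerate}
\item[(i)] If $\Pi$ has $N$ models, with uniform prior and common range $R$, then $\log C_\pi\le bH(N,R)$.
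\item[(ii)] Let $N\ge2$ and $R\ge16$ be integers, and let $0<\gamma\le\theta\le1/128$. For arbitrarily large $T$, there are an action set and a class of $N$ regular models of range $R$ with the following property. Suppose that for every $\pi$ in the class, a general imitator makes at most $\theta T$ expected queries in $T$ steps, and satisfies $\I^\pi(B)\le C\,\p^\pi_\mu(B)^\gamma$ for all $T$-step events. Then
\[
\log(4C)\ge c_0\,\frac\gamma\theta\cdot\frac{H(N,R)}{\log(1/\gamma)},
\]
where $c_0>0$ is an absolute constant. If $R\le N$, the factor $\log(1/\gamma)$ can be deleted.
\end{enumerate}
\end{theorem}

For fixed $\gamma<\theta\le1/128$, the best constant over long horizons is therefore $\binom{N+R}{N}^{\Theta(1)}$, up to a factor of $4$. (Running our imitator at rate $(\gamma+\theta)/2$ absorbs the additive term in its query bound.) Its logarithm is of order $R\log N$ when $R\le\sqrt N$, and at least of order $N$ when $R\ge N$. So the range governs the transition from linear to exponential dependence on description length.

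Theorem~\ref{thm:law} is a special case of a result that relaxes the setting in three ways. First, $\pi^d$ may be any policy, and we compare it with a model $\pi\in\Pi$ of our choice. Second, $\pi$ need not be regular. Third, on own steps, the action may come from an arbitrary policy $\rho$ supported within the support of $\pi^i$. Think of $\rho$ as an optimizer that knows the environment, the demonstrator and the scores. The query rule and the update~\eqref{eq:update} are unchanged. We measure the misspecification and the optimization together by
\begin{equation}\label{eq:Lambda}
\Lambda_t=\sum_{s\le t:\,q_s=1}\log\frac{\pi^d(a_s\mid h_{<s})}{\pi(a_s\mid h_{<s})}
\;+\;\gamma\sum_{s\le t:\,q_s=0}\log\frac{\rho(a_s\mid h_{<s})}{\pi^i(a_s\mid h_{<s})}.
\end{equation}

\begin{theorem}[Robust Power Law]\label{thm:master}
Fix any $\pi\in\Pi$, any demonstrator $\pi^d$ and any $\rho$ as above.
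\begin{enumerate}
\item[(i)] For every $t\le\infty$, every $t$-step event $B$ and every $k\ge0$,
\[
\p\Big(B\cap\Big\{\sup_{s\le t}\Lambda_s\le k\Big\}\Big)\le e^k\,C_\pi\Big(\p^\pi_\mu(B)^\gamma+2e^{-\gamma R_\pi/2}\Big).
\]
If $\pi$ is regular, the term $2e^{-\gamma R_\pi/2}$ can be deleted.
\item[(ii)] For every finite $t$,
\[
\E\,Q_t\le\theta t+\frac{2\,(\log C_\pi+2\,\E\Lambda_t)}{\varepsilon(1-\gamma)^2}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:law} follows by taking $\pi=\pi^d$ and $\rho=\pi^i$, so that $\Lambda_t=0$.

\citet{cohen2022} suggested that without realizability, an imitator might inherit the safety of the best approximation to the demonstrator. Theorem~\ref{thm:master} gives a quantitative version for our imitator. For instance, if $\rho=\pi^i$ and $\pi^d\le e^{\eta}\pi$ pointwise for a regular $\pi$, then $\p(B)\le e^{\eta t}C_\pi\p^\pi_\mu(B)^\gamma$ for all $t$-step events. The imitator does not need to know $\eta$.

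The second sum in~\eqref{eq:Lambda} is the penalty that a KL-regularized agent pays. Let $\KL_t$ denote the divergence between laws of the first $t$ actions and observations.

\begin{corollary}[KL Transfer]\label{cor:kl}
Let $\pi^d\in\Pi$ be regular. For every $\rho$ and every $t$,
\[
\KL\nolimits_t\big(\p\,\big\|\,\p^{\pi^d}_\mu\big)\le\E\sum_{s\le t:\,q_s=0}\log\frac{\rho(a_s\mid h_{<s})}{\pi^i(a_s\mid h_{<s})}+\frac{\log C_{\pi^d}}{\gamma}.
\]
\end{corollary}

Thus a KL budget relative to the imitator, which we can measure, enforces a KL budget relative to the demonstrator, which we cannot. The surcharge is paid once in a lifetime. For the last two results, we return to $\rho=\pi^i$.

\begin{corollary}[No Regularity]\label{cor:finite}
Let $\Pi$ be any class of $N$ models containing $\pi^d$, and let $0<\delta<1$. Use the uniform prior and the range $R=\max\{4m_0,2\log(1/\delta)\}$, and let $C=(e+eR/N)^{bN}$. Then every event with $\p^{\pi^d}_\mu(B)\le\delta$ has $\p(B)\le3C\delta^\gamma$, and the query bound of Theorem~\ref{thm:law} holds.
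\end{corollary}

Since $C$ is polylogarithmic in $1/\delta$, the risk is $\delta^{\gamma-o(1)}$ as $\delta\to0$, even if the demonstrator forbids some actions outright. This covers the setting of \citet{cohen2022}: a designer who knows some $\alpha\le w(\pi^d)$ can discard all but at most $1/\alpha$ models.

Theorem~\ref{thm:exponent} shows that a fixed exponent rules out a vanishing query rate. If we want the rate to vanish, the exponent can decline with it.

\begin{corollary}[Vanishing Queries]\label{cor:vanish}
Let $\pi^d\in\Pi$ be regular. At each time $4^{j-1}$, for $j\ge1$, reset the scores to zero and set $\theta=2^{-j}$ and $\gamma=2^{-j-1}$. Then $C=C_{\pi^d}$ does not depend on $j$, and for all $t$ and all $t$-step events $B$,
\[
\p(B)\le C^2\,\p^{\pi^d}_\mu(B)^{1/(4\sqrt t)},\qquad\qquad
\E\,Q_t\le2\sqrt t+29\,(1+\log_4t)\log C.
\]
\end{corollary}

By Theorem~\ref{thm:exponent}, order $\sqrt t$ queries are necessary for this exponent.

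These results have three main limitations. The imitator sums over $\Pi$, so it is not efficient for large classes. The numerical constants are large, and we have not determined the optimal dependence of $C$ on $\gamma$ and $\theta$. And a fixed amount of misspecification per query still accumulates in $\Lambda_t$ over time.

\section{Roadmap and Notation for the Proof of Theorem~\ref{thm:master}}\label{sec:roadmap}

Fix $\pi\in\Pi$, and let $S_t$ denote the scores after $t$ steps. We track how far the score of $\pi$ lies below the potential:
\[
Y_t=\Psi(S_t)-S_t(\pi)+bR_\pi\log\frac2{w(\pi)}.
\]
At the minimizer in~\eqref{eq:potential}, we have $\Psi\ge c$ and $x_\pi<1$. Hence
\begin{equation}\label{eq:Y}
Y_t\ge0,\qquad Y_0=\log C_\pi.
\end{equation}
We also use two likelihood ratios. The products below run over own steps and queries up to time $t$, and each factor is evaluated at that step's history and action:
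\begin{equation}\label{eq:UV}
U_t=\prod_{\own}\Big(\frac{\pi^i}{\tilde\pi}\Big)^{\lambda}\prod_{\qry}\frac{\pi}{\pi^d},\qquad\qquad
V_t=\prod_{\own}\frac{\pi}{\rho}\prod_{\qry}\frac{\pi}{\pi^d}.
\end{equation}

When the imitator plays an action that it favors more than $\pi$ does, $U_t$ rises and $Y_t$ falls to compensate. Because $Y_t\ge0$, this cannot go on for long. The compensation is imperfect: normalizing $\xi^-$ costs a factor $(Z^-)^{-\lambda}$ on each own step. But each query earns a factor $Z^+$ in expectation, and $1-Z^+$ is almost equal to $1-Z^-$. So the gains cover the costs once $\theta$ slightly exceeds $(1-\theta)\lambda$, which is to say once $\theta$ slightly exceeds $\gamma$.

\section{One-Step Results}\label{sec:onestep}

Our first lemma says that the potential is almost linear along score updates, with an error that is small relative to the gap.

\begin{lemma}\label{lem:potential}
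Fix the scores $S$, a history and an action $a$. Write $y=(y_\pi(a))_{\pi\in\Pi}$ and $m=m(a)$. Then $m\ge0$, and for $0\le s\le1$:
\begin{enumerate}
\item[(i)] $\Psi(S+sy)-\Psi(S)\le-s(1-\varepsilon)\min\{m,m_0\}$;
\item[(ii)] if $m\le m_0$, then $\Psi(S-sy)-\Psi(S)\le s(1+\varepsilon)m$.
\end{enumerate}
\end{lemma}

\begin{proofidea}
We hold $c$ fixed and expand $F$ to second order. The curvature of the exponential is controlled by the factor $1/R_\pi$ in its argument. The curvature of the logarithm involves squared weights, so it is controlled by $m+m^2$ whatever the ranges are.
\end{proofidea}

\begin{proof}
Assume $\xi(a)>0$, since otherwise $y=0$. We treat slightly more general vectors
\[
y_\pi=\max\Big\{\log\frac{\pi(a)}{\xi(a)},\,-r_\pi\Big\},\qquad 2\le r_\pi\le R_\pi,
\]
still writing $m=-\sum_\pi v_\pi y_\pi$. Let $\phi_\pi=\pi(a)/\xi(a)-1-y_\pi$, so that $\sum_\pi v_\pi\phi_\pi=m$.

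If $y_\pi\ge0$, then $\phi_\pi=e^{y_\pi}-1-y_\pi\ge y_\pi^2/2$. If $y_\pi=-u<0$, then $\phi_\pi\ge u-1$, and also $\phi_\pi\ge u^2/(2+u)$. Without clipping, the latter follows from $e^{-u}\ge(2-u)/(2+u)$. With clipping, it follows from $\phi_\pi\ge u-1$ and $u\ge2$. In all cases, therefore,
\begin{equation}\label{eq:phi}
\phi_\pi\ge0,\qquad y_\pi^2\le(3+\phi_\pi)\phi_\pi,\qquad y_\pi^2\le2R_\pi\phi_\pi.
\end{equation}
In particular, $m\ge0$.

Suppose first that $m\le m_0$, and allow any $s\in[-1,1]$. Put $\sigma_\pi=s/(bR_\pi)$ and $\psi_\pi=e^{\sigma_\pi y_\pi}-1-\sigma_\pi y_\pi\ge0$. For $y_\pi\ge0$, comparing power series gives $\psi_\pi\le\sigma_\pi^2\phi_\pi$. For $y_\pi<0$, we have $|\sigma_\pi y_\pi|\le1$, so $\psi_\pi\le\sigma_\pi^2y_\pi^2\le2R_\pi\sigma_\pi^2\phi_\pi$. Either way, $bR_\pi\psi_\pi\le2s^2\phi_\pi/b$.

Let $c$ minimize $F(S,\cdot)$. Replacing $S$ by $S+sy$ multiplies $1-x_\pi$ by $1-z_\pi$, where
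\[
z_\pi=\frac{x_\pi}{1-x_\pi}\big(e^{\sigma_\pi y_\pi}-1\big),\qquad\text{so that}\qquad
bz_\pi=v_\pi\,(sy_\pi+bR_\pi\psi_\pi).
\]
Using~\eqref{eq:phi}, along with $\sum_\pi v_\pi^2\phi_\pi\le m$ and $\sum_\pi v_\pi^2\phi_\pi^2\le m^2$, we obtain
\[
\sum_\pi bz_\pi\le-sm+\frac{2s^2m}{b},\qquad
\sum_\pi(bz_\pi)^2\le s^2\sum_\pi v_\pi^2\Big(2y_\pi^2+\frac{8\phi_\pi^2}{b^2}\Big)\le s^2(6m+3m^2).
\]
The last quantity is at most $b^2/4$. So $|z_\pi|\le1/2$, and hence $-\log(1-z_\pi)\le z_\pi+z_\pi^2$. Then
\begin{align*}
\Psi(S+sy)-\Psi(S)&\overset{(a)}\le-b\sum_\pi\log(1-z_\pi)\\
&\overset{(b)}\le-sm+s^2m\,\frac{8+3m}{b}\;\overset{(c)}\le\;-sm+\varepsilon|s|m.
\end{align*}
Here $(a)$ uses $\Psi(S+sy)\le F(S+sy,c)$, $(b)$ uses the two sums just bounded, and $(c)$ uses the definition of $b$. This proves (ii), and it proves (i) when $m\le m_0$.

Now suppose the original vector $y$ has gap $m>m_0$. For $r\ge2$, let $y^{(r)}$ be the vector with $r_\pi=\min\{r,R_\pi\}$. Its gap is continuous in $r$, is at most $2<m_0$ at $r=2$, and tends to $m$ as $r\to\infty$ by monotone convergence. Choose $r$ so that this gap equals $m_0$. Since $y\le y^{(r)}$ and $\Psi$ is monotone, for $s\in[0,1]$ we have $\Psi(S+sy)\le\Psi(S+sy^{(r)})\le\Psi(S)-s(1-\varepsilon)m_0$.
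\end{proof}

The next lemma compares the gain from a query with the cost of an own step.

\begin{lemma}\label{lem:balance}
At a contested timestep, $Z^+\le1-\varepsilon(1-\gamma)/2$. At any other timestep,
\[
\theta Z^++(1-\theta)(Z^-)^{-\lambda}\le1.
\]
\end{lemma}

\begin{proof}
We claim that for every action,
\[
\xi(a)-\xi^+(a)\ge\frac{1-\varepsilon}{1+\varepsilon}\big(\xi(a)-\xi^-(a)\big).
\]
If $m(a)\le m_0$, this holds because $x\mapsto1-e^{-x}$ is concave and vanishes at zero. If $m(a)>m_0$, it reads $1-\varepsilon^{1-\varepsilon}\ge(1-\varepsilon)/(1+\varepsilon)$, or equivalently $\varepsilon^{-\varepsilon}\le2/(1+\varepsilon)$. That holds because $\varepsilon^{-\varepsilon}\le e^{1/e}<16/9$.

Let $u=1-Z^-$. Summing over actions gives $1-Z^+\ge u(1-\varepsilon)/(1+\varepsilon)\ge u/2$, which settles the contested case. Otherwise $u\le\varepsilon(1-\gamma)=\varepsilon/(1+\lambda)$, and
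\[
(1-\theta)\big((1-u)^{-\lambda}-1\big)
\overset{(a)}\le\frac{(1-\theta)\lambda u}{(1-u)^{1+\lambda}}
\overset{(b)}\le\frac{\gamma u}{1-\varepsilon}
\overset{(c)}\le\theta u\,\frac{1-\varepsilon}{1+\varepsilon}
\le\theta(1-Z^+).
\]
Step $(a)$ is the mean value theorem. Step $(b)$ uses $(1-\theta)\lambda\le\gamma$ and Bernoulli's inequality. Step $(c)$ uses $\theta\ge(1+4\varepsilon)\gamma$ and $(1+4\varepsilon)(1-\varepsilon)^2\ge1+\varepsilon$, which holds for $\varepsilon\le1/8$.
\end{proof}

\section{Key Proofs}\label{sec:proofs}

Applying Lemma~\ref{lem:potential} to the update~\eqref{eq:update} gives
\begin{align}
Y_t-Y_{t-1}&\le(1-\gamma)\log\frac{\xi^+(a_t)}{\pi(a_t)}&&\text{if $q_t=1$ and $\pi(a_t)>0$,}\label{eq:dYq}\\
Y_t-Y_{t-1}&\le\gamma\log\frac{\tilde\pi(a_t)}{\xi^-(a_t)}=\gamma\log\frac{\tilde\pi(a_t)}{\pi^i(a_t)}-\gamma\log Z^-&&\text{if $q_t=0$.}\label{eq:dYo}
\end{align}
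The first line uses $\tilde\pi\ge\pi$. The second holds for \emph{every} action in the support of $\pi^i$, which is why an optimizer cannot exploit it. Such an action has $\pi^i(a)\ge e^{-2m_0}\xi(a)\ge e^{-R_\pi/2}\xi(a)$, so
\begin{equation}\label{eq:clip}
\tilde\pi(a)/\pi^i(a)\le e^{-R_\pi/2}\le1/4\qquad\text{if $\pi^i(a)>0$ and $a$ is clipped for $\pi$.}
\end{equation}

\begin{lemma}\label{lem:mart}
The process $U_t$ is bounded above by a nonnegative supermartingale with initial value $C_\pi^{1/(1-\gamma)}$. The process $V_t$ is a supermartingale with $V_0=1$, and $\E[\one_BV_t]\le\p^\pi_\mu(B)$ for every finite $t$ and every $t$-step event $B$.
\end{lemma}

\begin{proof}
Let $W_t=U_t\,e^{Y_t/(1-\gamma)}$. By~\eqref{eq:Y}, $U_t\le W_t$ and $W_0=C_\pi^{1/(1-\gamma)}$. On a query, \eqref{eq:dYq} shows that $W$ is multiplied by at most $\xi^+(a_t)/\pi^d(a_t)$. This remains true if $\pi(a_t)=0$, since then $W_t=0$. That factor has mean at most $Z^+$ under $\pi^d$. On an own step, \eqref{eq:dYo} shows that $W$ is multiplied by at most $(Z^-)^{-\lambda}$. By Lemma~\ref{lem:balance}, $W$ is a supermartingale.

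Each factor of $V$ is $\pi(a_t)$ divided by the probability with which $a_t$ was drawn, so it has conditional mean at most one. For a $t$-step history of positive probability, multiplying that probability by $V_t$ gives
\[
\prod_{s\le t}\pi(a_s\mid h_{<s})\,\mu(o_s\mid h_{<s}a_s)\cdot\prod_{s\le t}\p(q_s\mid h_{<s}).
\]
By fairness, the first product is the $\p^\pi_\mu$-probability of the actions and observations. With those fixed, the second product sums to at most one over the query bits. Summing over $B$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}(i)]
Let $t$ be finite, and let $G_t=\{\sup_{s\le t}\Lambda_s\le k\}$. Let $\tau$ be the first own step whose action is clipped for $\pi$. If $\pi$ is regular, then $\tau=\infty$. Since $\lambda(1-\gamma)=\gamma$, the definitions~\eqref{eq:Lambda} and~\eqref{eq:UV} give $U_s^{1-\gamma}V_s^\gamma=e^{-\Lambda_s}$ for all $s<\tau$. Therefore
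\begin{align*}
\p(B\cap G_t\cap\{\tau>t\})&\le e^k\,\E\big[U_t^{1-\gamma}(\one_BV_t)^\gamma\big]\\
&\overset{(a)}\le e^k\,(\E U_t)^{1-\gamma}\,\big(\E[\one_BV_t]\big)^\gamma
\;\overset{(b)}\le\;e^k\,C_\pi\,\p^\pi_\mu(B)^\gamma,
\end{align*}
where $(a)$ is H\"older's inequality and $(b)$ is Lemma~\ref{lem:mart}.

On $G_t\cap\{\tau\le t\}$, Inequality~\eqref{eq:clip} gives
\[
U_\tau^{1-\gamma}V_{\tau-1}^\gamma=e^{-\Lambda_{\tau-1}}\Big(\frac{\pi^i(a_\tau)}{\tilde\pi(a_\tau)}\Big)^\gamma\ge e^{-k+\gamma R_\pi/2}=:C_\pi x.
\]
So on that set, either $\sup_sU_s\ge C_\pi^{1/(1-\gamma)}x$ or $\sup_sV_s\ge x$. By Lemma~\ref{lem:mart} and Ville's inequality, each has probability at most $1/x=e^kC_\pi e^{-\gamma R_\pi/2}$. This proves the claim for finite $t$.

Since $G_\infty\subseteq G_t$, the claim for $t=\infty$ holds for all events determined in finite time. Those events form an algebra. The events that satisfy the claim are closed under increasing and decreasing limits, so by the monotone class theorem, all events satisfy it.
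\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:master}(ii)]
We may assume $\E\Lambda_t<\infty$, so that~\eqref{eq:dYq} applies at every query up to time $t$. Condition on the history before a step $s\le t$. By Jensen's inequality,
\[
\E_{a\sim\pi^d}\log\frac{\xi^+(a)}{\pi(a)}\le\log Z^++\KL(\pi^d\|\pi).
\]
If the step is uncontested, then $\sqrt{\tilde\pi/\pi^i}\le(1+\pi/\pi^i)/2$ on the support of $\pi^i$. This is the AM--GM inequality for unclipped actions, and it follows from~\eqref{eq:clip} for clipped ones. So $\E_{a\sim\pi^i}\sqrt{\tilde\pi/\pi^i}\le1$, and Jensen's inequality gives
\[
\E_{a\sim\rho}\log\frac{\tilde\pi}{\pi^i}=2\KL(\rho\|\pi^i)+2\,\E_{a\sim\rho}\log\Big(\frac{\pi^i}{\rho}\sqrt{\frac{\tilde\pi}{\pi^i}}\Big)\le2\KL(\rho\|\pi^i).
\]
The conditional mean of $\Lambda_s-\Lambda_{s-1}$ is $\theta_s\KL(\pi^d\|\pi)+\gamma(1-\theta_s)\KL(\rho\|\pi^i)$. Here and below, terms with coefficient $1-\theta_s=0$ are omitted. Combining these facts with~\eqref{eq:dYq} and~\eqref{eq:dYo},
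\[
\E[Y_s-Y_{s-1}\mid h_{<s}]\le(1-\gamma)\Big[\theta_s\log Z^++(1-\theta_s)\log(Z^-)^{-\lambda}\Big]+2\,\E[\Lambda_s-\Lambda_{s-1}\mid h_{<s}].
\]
By Lemma~\ref{lem:balance} and the concavity of the logarithm, the bracket is at most zero. At contested steps it is at most $-\varepsilon(1-\gamma)/2$. Summing over $s$ and using~\eqref{eq:Y} bounds the expected number of contested steps by $2(\log C_\pi+2\E\Lambda_t)/(\varepsilon(1-\gamma)^2)$. The other steps contribute at most $\theta t$ expected queries.
\end{proof}

For the lower bounds, consider one general imitator under two demonstrators $\sigma$ and $\sigma'$, up to a finite time. The two transcripts differ in their conditional laws only at the answers to queries. So for any set $X$ of transcripts, the chain rule and the data processing inequality give
\begin{equation}\label{eq:info}
\E_{\I^\sigma}\sum_{s}q_s\KL\big(\sigma(\cdot\mid h_{<s})\,\|\,\sigma'(\cdot\mid h_{<s})\big)=\KL(\I^\sigma\|\I^{\sigma'})\ge\I^\sigma(X)\log\frac1{\I^{\sigma'}(X)}-\log2.
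\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Let $\kappa=\KL(\pi\|\pi')$, fix $0<\eta<\kappa$, and let
\[
X=\Big\{\sum_{s\le t}\log\frac{\pi(a_s)}{\pi'(a_s)}\ge(\kappa-\eta)t\Big\}.
\]
By Hoeffding's inequality, $\p^\pi_\mu(X^c)\le e^{-\beta t}$ for some $\beta>0$. So $\I^\pi(X^c)\le C_te^{-\beta\gamma_tt}\to0$. By a change of measure, $\p^{\pi'}_\mu(X)\le e^{-(\kappa-\eta)t}$, and so $\I^{\pi'}(X)\le C_te^{-(\kappa-\eta)\gamma_tt}$. Now~\eqref{eq:info} yields
\[
\kappa\,\E_{\I^\pi}Q_t\ge(1-o(1))(\kappa-\eta)\gamma_tt.
\]
Since $\eta$ was arbitrary, the claim holds under $\pi$. By symmetry, it holds under $\pi'$.
\end{proof}

\section{Conclusion}

An imitator that consults its demonstrator a fraction $\theta$ of the time can preserve unlikeliness with any exponent below $\theta$, and with none above it. For regular demonstrators, this holds over an infinite lifetime in any fair environment. The logarithm of the constant is linear in the demonstrator's description length, and the same guarantee constrains optimizers that are regularized toward the imitator. A natural next question is whether the update that achieves this can be carried out efficiently for large parametric models.

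\begin{thebibliography}{99}

\bibitem[Abad et~al.(2024)]{abad2024}
J.~Abad, K.~Donhauser, F.~Pinto, and F.~Yang.
Copyright-protected language generation via adaptive model fusion. arXiv:2412.06619, 2024.

\bibitem[Axelrod et~al.(2020)]{axelrod2020}
B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant.
Sample amplification: Increasing dataset size even when learning is impossible. In \emph{ICML}, 2020.

\bibitem[Bubeck et~al.(2018)]{bubeck2018}
S.~Bubeck, M.~B. Cohen, and Y.~Li.
Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Cesa-Bianchi et~al.(2005)]{cesa2005}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51(6), 2005.

\bibitem[Cohen et~al.(2022)]{cohen2022}
M.~K. Cohen, M.~Hutter, and N.~Nanda.
Fully general online imitation learning. \emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2102.08686.

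\bibitem[Cohen et~al.(2024)]{cohen2024}
M.~K. Cohen, M.~Hutter, Y.~Bengio, and S.~Russell.
RL, but don't do anything I wouldn't do. arXiv:2410.06213, 2024.

\bibitem[Foster et~al.(2024)]{foster2024}
D.~J. Foster, A.~Block, and D.~Misra.
Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

\bibitem[Girardi et~al.(2025)]{girardi2025}
F.~Girardi, A.~Oufkir, B.~Regula, M.~Tomamichel, M.~Berta, and L.~Lami.
Umlaut information. arXiv:2503.18910, 2025.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.

\bibitem[Li et~al.(2008)]{li2008}
L.~Li, M.~L. Littman, and T.~J. Walsh.
Knows what it knows: A framework for self-aware learning. In \emph{ICML}, 2008.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y. Wei, and J.~Zimmert.
Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.

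\bibitem[Mironov(2017)]{mironov2017}
I.~Mironov.
R\'enyi differential privacy. In \emph{IEEE Computer Security Foundations Symposium}, 2017.

\bibitem[Plaut et~al.(2026)]{plaut2026}
B.~Plaut, J.~Li\'evano-Karim, H.~Zhu, and S.~Russell.
Safe learning under irreversible dynamics via asking for help. \emph{Journal of Machine Learning Research}, 27, 2026.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Vyas et~al.(2023)]{vyas2023}
N.~Vyas, S.~Kakade, and B.~Barak.
On provable copyright protection for generative models. In \emph{ICML}, 2023.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang.
From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

\end{thebibliography}

\appendix

\section{Notation and Definitions}\label{app:notation}

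\begin{center}
\begin{tabular}{|l|p{0.7\linewidth}|}
\hline
\textbf{Notation}&\textbf{Meaning}\\ \hline
$q_t,\ Q_t$& query bit, and number of queries in the first $t$ steps\\ \hline
$\Pi,\ w(\pi),\ R_\pi$& model class, prior weight and range\\ \hline
$\pi^d,\ \pi^i,\ \rho$& demonstrator, imitator on own steps, and a substitute for $\pi^i$\\ \hline
$\p,\ \p^\pi_\mu,\ \I^\pi$& laws under our imitator, under $\pi$ alone, and under a general imitator with demonstrator $\pi$\\ \hline
$\theta,\ \gamma,\ \lambda$& query rate, exponent, and $\gamma/(1-\gamma)$\\ \hline
$\varepsilon,\ m_0,\ b$& constants that depend only on $\theta/\gamma$\\ \hline
$S,\ \Psi,\ v_\pi$& scores, potential and weights; see \eqref{eq:potential} and \eqref{eq:weights}\\ \hline
$\xi,\ \tilde\pi,\ y_\pi,\ m$& mixture, clipped model, log-ratio and gap; see \eqref{eq:gap}\\ \hline
$\xi^\pm,\ Z^\pm$& discounted mixtures and their masses; see \eqref{eq:xipm}\\ \hline
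$C_\pi,\ \Lambda_t$& constant in the power law, and misspecification plus optimization; see \eqref{eq:C} and \eqref{eq:Lambda}\\ \hline
\end{tabular}
\end{center}

\section{Omitted Proofs}\label{app:proofs}

\subsection*{The imitator is well defined}

Suppose $\sup_\pi|S(\pi)|/R_\pi<\infty$, as is true initially. Then $x_\pi/w(\pi)$ is bounded uniformly in $\pi$, for $c$ in any bounded interval. So on such an interval, only finitely many $x_\pi$ ever exceed $1/2$. Each $x_\pi$ decreases from $\infty$ to $0$ as $c$ increases. It follows that $F(S,\cdot)$ is finite on an open half-line, and that it tends to infinity at both ends of it. On that half-line it is strictly convex and can be differentiated term by term. Hence it has a unique minimizer, at which $\sum_\pi v_\pi=1$ and $\sum_\pi v_\pi R_\pi=\sum_\pi x_\pi/(1-x_\pi)<\infty$.

When $\xi(a)>0$, we have $-R_\pi\le y_\pi(a)\le\log(1/\xi(a))$. So the sum defining $m(a)$ converges absolutely, and the update preserves the supposition on $S$.

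\subsection*{The corollaries and the upper bound on the constant}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(i)]
At $S=0$, take $c=bR\log\frac{N+R}{2NR}$, so that every $x_\pi$ equals $R/(N+R)$. Then
\[
\log C_\pi\le c+bN\log(1+R/N)+bR\log(2N)=bH(N,R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Take $\pi=\pi^d$, so that $U_t=\prod_{\own}(\pi^i/\pi^d)^\lambda$. Lemma~\ref{lem:mart} and Jensen's inequality give
\[
\E\sum_{\own}\log\frac{\pi^i}{\pi^d}\le\frac1\lambda\log\E U_t\le\frac{\log C_{\pi^d}}\gamma.
\]
Consider the process that uses our query rule but draws every action from $\pi^d$. By fairness, its actions and observations have law $\p^{\pi^d}_\mu$. On full $t$-step histories, the divergence of $\p$ from this process is $\E\sum_{\own}\log(\rho/\pi^d)$. Discarding the query bits cannot increase the divergence. Now write $\rho/\pi^d=(\rho/\pi^i)(\pi^i/\pi^d)$.
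\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Apply Theorem~\ref{thm:master} with $\pi=\pi^d$, $\rho=\pi^i$ and $k=0$. We have $e^{-\gamma R/2}\le\delta^\gamma$. Also $C_{\pi^d}\le C$, by Theorem~\ref{thm:constant}(i) and the bound $H(N,R)\le N+N\log(1+R/N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vanish}]
Every epoch has $\varepsilon=1/8$, so $b$ and $C$ stay fixed. Write $\gamma_j$ and $\lambda_j$ for the parameters of epoch $j$, and suppose $t$ lies in epoch $J$. Then $\gamma_J\ge1/(4\sqrt t)$ and $J\le1+\log_4t$.

Let $L_j$ be the product of $\pi^i/\pi^d$ over the own steps of epoch $j$ up to time $t$, and let $L=\prod_jL_j$. Conditionally on the history before epoch $j$, Lemma~\ref{lem:mart} bounds the mean of $L_j^{\lambda_j}$ by $C^{1/(1-\gamma_j)}$. Since $\lambda_J\le\lambda_j$, Jensen's inequality bounds the conditional mean of $L_j^{\lambda_J}$ by $C^{\lambda_J/\gamma_j}$. As $\sum_{j\le J}1/\gamma_j\le2/\gamma_J$, we get $\E L^{\lambda_J}\le C^{2/(1-\gamma_J)}$.

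The argument for $V_t$ in Lemma~\ref{lem:mart} applies to any query rule, so $\E[\one_B/L]\le\p^{\pi^d}_\mu(B)$. By H\"older's inequality,
\[
\p(B)\le\big(\E L^{\lambda_J}\big)^{1-\gamma_J}\big(\E[\one_B/L]\big)^{\gamma_J}\le C^2\,\p^{\pi^d}_\mu(B)^{\gamma_J}.
\]
An uncontested step $s$ is a query with probability at most $1/\sqrt s$, and these probabilities sum to at most $2\sqrt t$. By the proof of Theorem~\ref{thm:master}(ii), each epoch has at most $16(4/3)^2\log C\le29\log C$ contested steps in expectation.
\end{proof}

\subsection*{The lower bound on the constant}

Write $H_1=R\log(1+N/R)$ and $H_2=N\log(1+R/N)$. We give one construction for each term. In both, there is only one possible observation, and we drop $\mu$ from the notation. The hypotheses are those of Theorem~\ref{thm:constant}(ii). Taking $B$ to be the sure event shows that $C\ge1$.

\begin{lemma}\label{lem:list}
For all large $T$, there is a class that forces $\log(4C)\ge c_1(\gamma/\theta)H_1$, where $c_1>0$ is an absolute constant.
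\end{lemma}

\begin{proofidea}
Each rare action is nearly forbidden by a random set of models. A life typical of the demonstrator narrows down its identity to a short list. The imitator's queries carry too little information to produce such a list.
\end{proofidea}

\begin{proof}
If $N<256$, then $H_1<256$, and the claim follows from $C\ge1$. Otherwise let $k=\min\{R,\lfloor N/16\rfloor\}\ge16$. Then $N/k\ge16$ and $k\log(N/k)\ge H_1/16$. To see the latter, note that if $k=R$, then $\log(N/R)\ge\frac12\log(1+N/R)$, and otherwise $k\ge N/32\ge H_1/32$. Put
\[
M=\frac{k\log(N/k)}{8\theta},\qquad \eta=\frac MT\le1,\qquad z=1-\frac{1-e^{-k}}{k}.
\]
An action is either $\bot$ or a subset $A$ of $\{1,\dots,N\}$. Let $\nu$ be the law of a set that contains each element independently with probability $1/k$. Model $j\in\{1,\dots,N\}$ is the coin
\[
\pi_j(A)=\eta\,\nu(A)\,e^{-k\one[j\in A]},\qquad\pi_j(\bot)=1-\eta z.
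\]
These models are regular with range $R$, since $k\le R$. Let $n_j$ count the steps whose action is a set containing $j$. Define a list and a bad event by
\[
\mathcal L=\{j:n_j\le M/(8k)\},\qquad B_j=\{j\notin\mathcal L\}\cup\{|\mathcal L|>k\}.
\]

We first show that $B_j$ is unlikely under $\pi_j$. Each action contains $j$ with probability $\eta e^{-k}/k$. Markov's inequality applied to $e^{kn_j}$ gives
\[
\p^{\pi_j}(j\notin\mathcal L)\le e^{-M/8}(1+\eta/k)^T\le e^{-M/16}.
\]
If $|\mathcal L|>k$, then some set $J$ of $k$ indices other than $j$ is met by at most $M/8$ of the actions. A fixed such $J$ is met at each step, independently, with probability $\eta z(1-(1-1/k)^k)\ge0.59\eta$. So the chance that it is met at most $M/8$ times is at most
\[
\exp\big(M/8-0.59(1-e^{-1})M\big)\le e^{-M/5}.
\]
The number of choices of $J$ is at most $(eN/k)^k\le\exp(1.37\cdot8\theta M)\le e^{M/10}$. Altogether, $\p^{\pi_j}(B_j)\le2e^{-M/16}$.

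Next we show that some $B_j$ is likely under the imitator. Let $\pi_0$ be the coin with $\pi_0(A)=\eta z\nu(A)$ and $\pi_0(\bot)=1-\eta z$. Then $\KL(\pi_j\|\pi_0)\le\eta z\log(1/z)\le\eta/k$. On any transcript, at most $k$ of the complements $B_j^c$ occur, so some $j$ has $\I^{\pi_0}(B_j^c)\le k/N$. For this $j$, Inequality~\eqref{eq:info} gives
\[
\I^{\pi_j}(B_j^c)\le\frac{\theta T\eta/k+\log2}{\log(N/k)}\le\frac18+\frac14<\frac12.
\]
The power law now requires $1/2\le C(2e^{-M/16})^\gamma$. Therefore
\[
\log(4C)\ge\frac{\gamma M}{16}=\frac{\gamma}{\theta}\cdot\frac{k\log(N/k)}{128}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scales}
If $R\ge N\gamma^{-6}$, then for arbitrarily large $T$, there is a class with two actions that forces $\log(4C)\ge c_2(\gamma/\theta)H_2/\log(1/\gamma)$, where $c_2>0$ is an absolute constant.
\end{lemma}

\begin{proofidea}
The models take turns objecting to a rare action. Each objection is strong enough to outweigh all earlier evidence against the objector, so the imitator must wait until it sees the action demonstrated again. It usually waits in vain, and a life with so many omissions is itself unlikely under the demonstrator.
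\end{proofidea}

\begin{proof}
Let $n=N-1$, $g=\gamma^{-3}$ and $s=1/(8\theta)\ge16$. Let $\ell\ge1$ be the largest integer with $R\ge Ng^{2\ell}$. Then $R/N<g^{4\ell}$, so $H_2\le26\,n\ell\log(1/\gamma)$. It therefore suffices to prove $\log(2C)\ge(\gamma/\theta)n\ell/32$, and we may assume $\log C\le n\ell$.

For $1\le l\le\ell$, put $r_l=Rg^{l-\ell}$. Then $r_l\le R$ and $\gamma r_l\ge Ng^\ell\ge100N\ell$. Let $T$ be a large multiple of $n\ell$, so that $\eta=sn\ell/T\le1/2$. Divide time into $n\ell$ equal phases, labeled $(l,j)$ with $1\le j\le n$, in lexicographic order. Model $\pi_0$ plays $1$ with probability $\eta$ at every step, and plays $0$ otherwise. Model $\pi_j$ does the same, except that in each phase $(l,j)$ it plays $1$ with probability $\eta e^{-r_l}$. These $N$ models are regular with range $R$.

Fix a phase $(l,j)$. Let $X$ be the set of transcripts in which the imitator plays a $1$ during this phase, at a moment when no query in the phase has yet returned a $1$. Under $\pi_j$ alone, the phase contains a $1$ with probability at most $se^{-r_l}$. Since $\gamma s\le1/8$, the power law gives
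\[
\I^{\pi_j}(X)\le C(se^{-r_l})^\gamma\le e^{n\ell+\gamma s-\gamma r_l}\le e^{-\gamma r_l/2}.
\]
Let $\sigma$ follow $\pi_j$ before the phase, and $\pi_0$ from the start of the phase onward. The set $X$ is a disjoint union of transcript prefixes in which every answer within the phase is $0$. Such answers are at least as likely under $\pi_j$ as under $\sigma$, so $\I^\sigma(X)\le\I^{\pi_j}(X)$.

The policies $\pi_0$ and $\sigma$ differ only in the phases $(l',j)$ with $l'<l$, where the divergence of $\pi_0$ from $\sigma$ is at most $\eta r_{l'}$ per step. Thus $\KL(\I^{\pi_0}\|\I^\sigma)\le s\sum_{l'<l}r_{l'}\le2sr_l/g$, and~\eqref{eq:info} gives
\[
\I^{\pi_0}(X)\le\frac{2sr_l/g+\log2}{\gamma r_l/2}\le\frac\gamma2+\frac1{50}\le\frac18.
\]

If a $1$ is played in a phase, then either that phase's $X$ occurs, or a query in the phase returns $1$. So under $\I^{\pi_0}$, the expected number of phases in which a $1$ is played is at most $n\ell/8+\eta\theta T=n\ell/4$. Let $B$ be the event that at least half the phases contain no $1$. By Markov's inequality, $\I^{\pi_0}(B)\ge1/2$. On the other hand, a union bound over sets of phases gives
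\[
\p^{\pi_0}(B)\le2^{n\ell}e^{-sn\ell/2}\le e^{-sn\ell/4}.
\]
The power law now requires $\log(2C)\ge\gamma sn\ell/4=(\gamma/\theta)n\ell/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}(ii)]
If $R\le N$, then $H_2\le R\le H_1/\log2$, and Lemma~\ref{lem:list} gives the bound without the factor $\log(1/\gamma)$. If $N<R<N\gamma^{-6}$, then $H_1\ge N\log2$ and $H_2\le7N\log(1/\gamma)$, so Lemma~\ref{lem:list} again suffices. If $R\ge N\gamma^{-6}$, then $H_1\le N\le H_2$, and Lemma~\ref{lem:scales} applies.
\end{proof}

\end{document}
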